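# A Short Convergence Proof for Wasserstein and Sinkhorn Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein policy optimization (WPO) and Sinkhorn policy optimization (SPO) improve a policy by moving probability between actions at a transport cost. Song, He, Ding and Zhao (2023) proved that both methods contract the optimality gap up to an additive error, and that both reach the optimal value when the multiplier on the cost tends to zero. In this paper, we give one short proof for the two methods. It works directly with the update formulas and needs no duality, no estimates of transport divergences, and no Bellman optimality equation. The proof reproduces the WPO bound, improves the SPO bound, and removes the assumptions on the sign of the reward and on the initial distribution. Examples show that the WPO bound is attained and that the new SPO bound is asymptotically attained.

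## 1 Introduction

Trust region methods stabilize reinforcement learning by limiting the change between consecutive policies. Song et al. (2023) measure this change with the Wasserstein distance or the Sinkhorn divergence, and obtain the explicit updates WPO and SPO. Their main guarantee is the global convergence theorem (their Theorem 5). It assumes finite state and action spaces, nonnegative rewards, and an initial distribution of full support. With $e_k=\|V^\star-V^{\pi_k}\|_\infty$, it states that for all multipliers $\beta_k\ge0$,

$$
e_{k+1}\le\gamma e_k+\beta_k\|D\|_\infty\qquad\text{for WPO},\tag{1}
$$

$$
e_{k+1}\le\gamma e_k+\frac{2\beta_k}{1-\gamma}\Big(\|D\|_\infty+\frac{2\log N}{\lambda}\Big)\qquad\text{for SPO},\tag{2}
$$

and that $J(\pi_k)\to J^\star$ if $\beta_k\to0$. Here $D$ is the cost matrix on the $N$ actions, and $\lambda>0$ is the Sinkhorn parameter.

The original proof compares whole action distributions. It uses the fact that the updates solve a penalized optimization problem, which rests on the Lagrangian derivation of the two formulas. It then bounds the divergences from above and below, with a further Lagrange multiplier computation in the Sinkhorn case. Finally, it runs a Bellman operator argument once for each method. We show that it is enough to compare single actions.

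**Motivating Example:** Take one state and two actions at distance $d$, with rewards $0$ and $\beta d$. Suppose the current policy plays the first action. WPO replaces an action by one that maximizes advantage minus $\beta$ times distance. Here the two candidates tie, so the policy may stay where it is and lose $\beta d$ per step. The example shows two general properties: the replacement is never worse than the old action, and it is within $\beta\|D\|_\infty$ of the best action. On average, SPO has the same two properties up to an error $\beta\log N/\lambda$. Our proof uses nothing else about either method.

Our contributions are the following.

1. **Proof:** We prove (1), (2) and global convergence together, in two steps. The first reads the two properties above from the update formula. The second applies one linear identity twice. The complete argument is Appendix A, and its only outside ingredient is Jensen's inequality.

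2. **Bounds:** The same proof reduces the additive term in (2) to $\beta_k\|D\|_\infty+\frac{\beta_k\log N}{\lambda(1-\gamma)}$. Unlike (2), this bound tends to the WPO bound as $\lambda\to\infty$. It holds for arbitrary rewards and initial distributions.

*Related work:* The general plan of proving improvement and then contraction is the classical analysis of policy iteration (Howard, 1960; Puterman, 1994). Bertsekas and Tsitsiklis (1996) treat approximately greedy steps. Bhandari and Russo (2021) applied this plan to policy gradient methods, and the proof of Song et al. follows theirs. Johnson et al. (2023) and Nanda and Chen (2026) give related analyses of policy mirror descent and natural policy gradient. The closest general statement is Theorem 2.14 of Liu et al. (2024), whose proof gives a recursion of the form (1) for nearly greedy updates. It requires a nonnegative expected advantage at every state, which SPO can violate.

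The individual devices we use are known. Identity (9) below is the performance difference lemma (Kakade and Langford, 2002). Keeping only the first term of its series is familiar from Agarwal et al. (2021) and Lan (2023). The $\log N$ estimate for a softmax is standard; see, e.g., Murthy et al. (2023). Song et al. themselves compare a WPO replacement with the old action when proving their Theorem 4. What we add is that one action-by-action inequality covers both updates and gives their whole convergence theorem, with a better constant.

For continuous actions, Terpin et al. (2022) prove duality and policy improvement for transport trust regions. Zhu et al. (2026) prove linear convergence of a Wasserstein proximal method for entropy-regularized problems. Neither result gives (1) or (2).

## 2 Background and Notations

**Markov Decision Process (MDP):** Let $\mathcal S$ and $\mathcal A=\{a_1,\dots,a_N\}$ be finite state and action spaces. Let $P$ be the transition kernel, $r$ a real reward function, $\gamma\in(0,1)$ the discount factor, and $\upsilon$ the initial distribution. For a stationary policy $\mu$, put

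$$
r_\mu(s)=\sum_a\mu(a|s)r(s,a),\qquad P_\mu(s,s')=\sum_a\mu(a|s)P(s'|s,a).
$$

Its value is $V^\mu=\sum_{t\ge0}\gamma^tP_\mu^t r_\mu$, so that $V^\mu=r_\mu+\gamma P_\mu V^\mu$. Its performance is $J(\mu)=\sum_s\upsilon(s)V^\mu(s)$. We write $V^\star(s)=\sup_\mu V^\mu(s)$ and $J^\star=\sup_\mu J(\mu)$. The advantage function of a policy $\pi$ is

$$
A^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s),
$$

and it satisfies $\sum_a\pi(a|s)A^\pi(s,a)=0$. Inequalities between vectors are entrywise, and a scalar added to a vector is added to every entry.

**Wasserstein Distance and Sinkhorn Divergence:** The cost matrix satisfies $D_{ij}\ge0$ and $D_{jj}=0$, and $\|D\|_\infty$ is its largest entry. Let $h$ denote Shannon entropy. For distributions $p',p$ on $\mathcal A$, set

$$
d_{\rm W}(p',p)=\min_Q\,\langle Q,D\rangle,\qquad d_{\rm S}(p',p)=\min_Q\,\{\langle Q,D\rangle-h(Q)/\lambda\},
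$$

where $Q\ge0$ has row sums $p'$ and column sums $p$. The proof of the main theorem does not use these divergences.

## 3 Wasserstein and Sinkhorn Policy Optimization

Both methods replace an action $a_j$ drawn from $\pi_k$ by an action $a_i$ drawn from a probability vector $f_s^k(\cdot,j)$:

$$
\pi_{k+1}(a_i|s)=\sum_{j=1}^N\pi_k(a_j|s)\,f_s^k(i,j).\tag{3}
$$

Given $\beta_k\ge0$, the replacement is chosen according to the scores

$$
x_s^k(i,j)=A^{\pi_k}(s,a_i)-\beta_kD_{ij}.
$$

**WPO Policy Update:** The vector $f_s^k(\cdot,j)$ is any distribution supported on the maximizers of $x_s^k(\cdot,j)$. Ties may be broken or split arbitrarily.

**SPO Policy Update:** For $\beta_k>0$ and $\lambda_k>0$,

$$
f_s^k(i,j)=\frac{\exp\big(\lambda_kx_s^k(i,j)/\beta_k\big)}{\sum_l\exp\big(\lambda_kx_s^k(l,j)/\beta_k\big)}.
$$

For $\beta_k=0$ this formula is undefined, and we allow any WPO update with $\beta_k=0$. This includes the limit of the formula as $\beta_k\downarrow0$.

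Song et al. also describe the updates as solutions of the penalized problem

$$
\max_{\pi'}\ \sum_s\rho(s)\Big[\sum_a\pi'(a|s)A^{\pi_k}(s,a)-\beta_k\,d\big(\pi'(\cdot|s),\pi_k(\cdot|s)\big)\Big],\tag{4}
$$

where $\rho=\sum_{t\ge0}\gamma^t\upsilon P_{\pi_k}^t$. The next statement is not needed for our proof. It confirms that our theorem also covers every solution of (4). Its proof is in Appendix B.

**Proposition 1 (Closed-form policy update).** *If $\upsilon$ has full support, the solutions of (4) are exactly the WPO updates when $d=d_{\rm W}$, and exactly the SPO updates when $d=d_{\rm S}$ with $\lambda=\lambda_k$.*

## 4 Theoretical Analysis

We now state the main result, which is proved in Appendix A.

**Theorem 1 (Global convergence).** *Let $\eta_k=0$ for WPO and $\eta_k=\beta_k\log N/\lambda_k$ for SPO. For every initial policy and all $\beta_k\ge0$, $\lambda_k>0$,*

$$
\|V^\star-V^{\pi_{k+1}}\|_\infty\le\gamma\|V^\star-V^{\pi_k}\|_\infty+\beta_k\|D\|_\infty+\frac{\eta_k}{1-\gamma}.\tag{5}
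$$

*If $\beta_k\to0$ and $\eta_k\to0$, then $V^{\pi_k}\to V^\star$ and $J(\pi_k)\to J^\star$.*

**Remark 1.** Theorem 1 contains Theorem 5 of Song et al. in full. For WPO, (5) is (1). For SPO with $\lambda_k=\lambda$, the two additive terms in (5) are those of (2) multiplied by $(1-\gamma)/2$ and $1/4$, respectively. In both cases, $\beta_k\to0$ implies $\eta_k\to0$.

**Remark 2.** With constant parameters, iterating (5) gives

$$
J^\star-J(\pi_T)\le\gamma^T\|V^\star-V^{\pi_0}\|_\infty+\frac{\beta\|D\|_\infty}{1-\gamma}+\frac{\eta}{(1-\gamma)^2}.
$$

**Remark 3.** The short proof does not give away constants. For WPO, (5) can hold with equality. For SPO, the ratio of its two sides can tend to $1$ as $N\to\infty$. Appendix C gives both examples.

## 5 Conclusion

The global convergence of WPO and SPO follows from comparing each replacement action with the old action and with the best action. Making these comparisons before averaging over the current policy removes the transport problem from the analysis. It also lets one argument handle both methods, which differ only through the number $\eta_k$.

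## A Proof of Theorem 1

Drop the index $k$, and write $\pi^+=\pi_{k+1}$, $V=V^\pi$ and $A=A^\pi$. For a policy $\mu$, put

$$
g_\mu(s)=\sum_a\mu(a|s)A(s,a),\qquad m(s)=\max_aA(s,a).
$$

**Step 1: Compare actions.** Fix $s$ and $j$, and write $f_i=f_s(i,j)$ and $x_i=x_s(i,j)$. For every $l$,

$$
\sum_if_i\,(x_l-x_i)\le\eta.\tag{6}
$$

For WPO, and for SPO with $\beta=0$, this holds because $f$ is supported on maximizers of $x$. For SPO with $\beta>0$, we have $x_l-x_i=\frac\beta\lambda\log\frac{f_l}{f_i}\le\frac\beta\lambda\log\frac1{f_i}$, and $\sum_if_i\log\frac1{f_i}\le\log N$ by Jensen's inequality.

Since $x_i\le A(s,a_i)$, (6) gives

$$
\sum_if_i\,A(s,a_i)+\eta\ \ge\ A(s,a_l)-\beta D_{lj}.\tag{7}
$$

Take first $l=j$, and then $l$ maximizing $A(s,a_l)$. Averaging over $j$ with weights $\pi(a_j|s)$, and using (3) and $g_\pi=0$, we get

$$
g_{\pi^+}+\eta\ge0\qquad\text{and}\qquad g_{\pi^+}+\eta\ge m-\beta\|D\|_\infty.\tag{8}
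$$

**Step 2: Compare values.** For any policy $\mu$, subtracting $g_\mu=r_\mu+\gamma P_\mu V-V$ from $V^\mu=r_\mu+\gamma P_\mu V^\mu$ gives

$$
V^\mu-V=g_\mu+\gamma P_\mu(V^\mu-V).\tag{9}
$$

Here $g_\mu\le m$ and $V^\mu-V\le\|V^\star-V\|_\infty$. Taking the supremum over $\mu$ at each state yields

$$
V^\star-V\le m+\gamma\|V^\star-V\|_\infty.\tag{10}
$$

Now iterate (9) with $\mu=\pi^+$. By (8), every term of the following series is nonnegative, so we may keep only the first:

$$
V^{\pi^+}-V+\frac{\eta}{1-\gamma}=\sum_{t\ge0}\gamma^tP_{\pi^+}^t(g_{\pi^+}+\eta)\ \ge\ g_{\pi^+}+\eta\ \ge\ m-\beta\|D\|_\infty.\tag{11}
$$

Subtracting (11) from (10) cancels $m$. Since $V^\star-V^{\pi^+}\ge0$, this proves (5).

Finally, the errors $e_k=\|V^\star-V^{\pi_k}\|_\infty$ are bounded by $2\max|r|/(1-\gamma)$. If $\beta_k,\eta_k\to0$, then (5) gives $\limsup e_k\le\gamma\limsup e_k$. Hence $e_k\to0$, and $0\le J^\star-J(\pi_k)\le e_k$ completes the proof. ∎

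## B Proof of Proposition 1

Since $\rho\ge\upsilon>0$, problem (4) separates over states. Fix $s$, and write $p=\pi_k(\cdot|s)$ and $x_{ij}=x_s^k(i,j)$. Let $\tau=0$ for $d_{\rm W}$ and $\tau=\beta_k/\lambda_k$ for $d_{\rm S}$.

By the definition of $d$, a distribution $p'$ is optimal exactly when it is the vector of row sums of a maximizer of $\langle Q,x\rangle+\tau h(Q)$ over all $Q\ge0$ with column sums $p$. Write $Q_{ij}=p_jf(i,j)$, with each $f(\cdot,j)$ a probability vector. The objective becomes

$$
\tau h(p)+\sum_jp_j\Big[\sum_if(i,j)x_{ij}+\tau h\big(f(\cdot,j)\big)\Big].
$$

Columns with $p_j=0$ affect neither the objective nor $p'$, and the remaining brackets are maximized separately.

If $\tau=0$, a bracket is maximal exactly when $f(\cdot,j)$ is supported on the maximizers of $x_{\cdot j}$. If $\tau>0$, it equals

$$
\tau\log\sum_ie^{x_{ij}/\tau}-\tau\,\mathrm{KL}\big(f(\cdot,j)\,\|\,\sigma_j\big),
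$$

where $\sigma_j(i)\propto e^{x_{ij}/\tau}$ is the SPO vector. It is therefore maximal exactly at $f(\cdot,j)=\sigma_j$. ∎

## C Tightness of the Bound

**WPO.** In the example of Section 1, both scores for replacing the first action are zero, so $\pi_{k+1}=\pi_k$ is a valid update. Then $e_{k+1}=e_k=\beta d/(1-\gamma)$, and (5) is an equality.

**SPO.** Fix $\gamma\in(0,1)$ and $\beta,\lambda>0$. Take one state, with $D_{ij}=1$ for $i\ne j$. Give $a_1$ the reward

$$
\Delta=\frac\beta\lambda\log\frac{N-1}{\log N}-\beta,
$$

which is positive for large $N$, and give all other actions reward $0$. Let $\pi_k$ play $a_1$, so that $e_k=0$.

After the update, the odds against playing $a_1$ are $(N-1)e^{-\lambda\Delta/\beta-\lambda}=\log N$. Hence

$$
e_{k+1}=\frac{\log N}{1+\log N}\cdot\frac{\Delta}{1-\gamma}\sim\frac{\beta\log N}{\lambda(1-\gamma)}\qquad(N\to\infty).
$$

The right side of (5) is $\beta+\frac{\beta\log N}{\lambda(1-\gamma)}$, so the ratio of the two sides tends to $1$.
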